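\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Permanent Storage in Mutation Systems: A Spectral Threshold for Noisy Reads and Undecidability for Exact Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
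Data stored in the DNA of a living organism keeps mutating after it is written. A mutation system models this by repeatedly replacing a uniformly chosen symbol with a random nonempty word. Under a spectral condition, its $k$-tuple counts are known to obey a central limit theorem. We ask whether the same condition decides if the stored data is eventually lost.

We study length-oblivious laws, in which the length of the replacing word has the same distribution for every symbol, with mean $\tau>1$. To such a law we attach an explicit spectral quantity $\rho$. If $\rho>(\tau+1)/2$, codes of positive rate can be decoded after any number of mutations, through any nontrivial symmetric read channel. If $\rho<(\tau+1)/2$ and the read noise is strong enough, a word of length $m$ retains only $O(1+m(m/n)^c)$ bits after $n$ mutations, for some $c>0$. When the possible length increments have greatest common divisor one, the second inequality is exactly the spectral condition of the central limit theorem. For exact reads there is no computable criterion. Over every alphabet of at least four symbols, it is undecidable whether a law that satisfies the spectral condition has zero-error capacity close to one or forgets everything about its starting word except its length.
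\end{abstract}

\section{Introduction}\label{sec:intro}

A mutation system starts from a word over a finite alphabet and, at every step, replaces a uniformly chosen symbol with a random word whose distribution depends on that symbol. Substitutions, insertions and noisy duplications of single symbols are all of this form. The model is motivated by \emph{in vivo} DNA storage, where the medium keeps changing for as long as the organism and its descendants live.

Two lines of work address this setting. The first constructs codes against worst-case errors. There are codes that correct any number of tandem duplications of a fixed length \cite{JFSB}, and codes that correct any number of short duplications together with one edit \cite{TF}. The second describes the typical evolved word, through its entropy \cite{EFSB} and its limiting $k$-tuple frequencies \cite{LFSB,Eli}. Most recently, Koram and Elishco \cite{KE} proved a central limit theorem (CLT) for the $k$-tuple counts. Its main hypothesis is that every non-leading eigenvalue of the $k$-substitution matrix has real part less than $k+(\tau-1)/2$, where $\tau$ is the mean length of a replacing word. Since the limiting frequencies do not depend on the starting word, they expect that codes can offer protection only for a bounded number of mutations, and they propose convergence rates as a guide to that number.

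A decoder, however, sees the whole word and not only its $k$-tuple counts. The question behind both lines of work is therefore still to be answered: which mutation laws allow data to be stored forever, and can this be read off the spectrum?

The closest theory is that of reconstruction on trees, where a symbol is broadcast from the root of a known tree through independent channels. Above the Kesten--Stigum bound \cite{KS}, the symbol counts at a distant level retain information about the root, and below it they do not \cite{MP}. Other statistics can succeed below the bound \cite{Mos}. Janson and Mossel \cite{JM} showed that the bound becomes exact when the leaves are observed through strong noise. Recent work treats correlated siblings, again with the tree known \cite{Gu}.

In a mutation system the tree is hidden, and only the order of its leaves is seen. One could try to prove a converse by revealing the tree, but this gives the wrong threshold. Under noisy tandem duplication, for instance, each stored symbol produces unboundedly many direct copies. A reader who knows the tree can then recover every symbol, unless the copies are pure noise.

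We prove two theorems about length-oblivious laws, meaning that the distribution of the length of the replacing word does not depend on the replaced symbol. This class contains all the fixed-length laws of \cite{Eli}, the tandem-duplication models of \cite{EFSB}, and the running example of \cite{KE}.

The first theorem locates the threshold for noisy reads. Above it, data can be stored forever at a positive rate, at any nontrivial level of symmetric read noise. Below it, sufficiently strong read noise leaves only a bounded number of bits after polynomially many mutations. The threshold is that of the CLT when the possible length increments have greatest common divisor one. In general it also involves twisted substitution matrices, whose eigenvalues the CLT does not see. We do not treat the critical case. The achievability part rests on the classical Kesten--Stigum martingale, and the main work is in the converse.

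The second theorem shows that with exact reads no algorithm can decide the question, already over the four-letter DNA alphabet and among laws that satisfy the spectral condition of the CLT. The capacity cannot even be approximated, and the lifetime of the data has no computable bound. Uncomputability of capacity was known for finite-state channels with memory \cite{EP,BSP}, and there are related undecidability results for distances between probabilistic grammars \cite{HSN}. Our channel acts on all symbols independently and has no terminal symbols. The new phenomenon is that a single ambiguous derivation, however unlikely, can erase all the data.

The paper is organized as follows. Section~\ref{sec:pre} sets up the model. Section~\ref{sec:main} states the results and outlines the proofs. Sections~\ref{sec:one} and~\ref{sec:contract} prove the converse, and Section~\ref{sec:codes} constructs the codes. Section~\ref{sec:exact} treats exact reads, and Section~\ref{sec:conc} concludes.

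\section{Preliminaries}\label{sec:pre}

Let $\cA$ be an alphabet of size $d\ge2$. The positions of a word $w$ are $1,\dots,|w|$. We write $d_H$ for Hamming distance, $d_{TV}$ for total variation distance, and $D(\cdot\|\cdot)$ and $\chi^2(\cdot\|\cdot)$ for the Kullback--Leibler and chi-square divergences. Logarithms are natural unless a base is shown.

\begin{definition}
A \textbf{mutation law} assigns to each $a\in\cA$ a random nonempty word $\vt(a)$ with finitely many possible values. A \textbf{mutation step} picks a uniform position and replaces its symbol $a$ with an independent copy of $\vt(a)$. The word obtained from $x$ after $n$ steps is $S_x(n)$. The law is \textbf{length-oblivious} if $p_\ell:=\Pr(|\vt(a)|=\ell)$ does not depend on $a$. In this case we put
\[
\tau=\sum_\ell \ell p_\ell,\qquad \alpha=\tau-1,\qquad \Lambda=\max\{\ell:p_\ell>0\},\qquad g=\gcd\{\ell-1:p_\ell>0\}.
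\]
\end{definition}

All laws in this paper are length-oblivious and have $\tau>1$. For $p_\ell>0$ and $0\le j<\ell$, let $\bP_{\ell,j}$ be the stochastic matrix whose $(a,b)$ entry is the probability that symbol number $j+1$ of $\vt(a)$ is $b$, given $|\vt(a)|=\ell$. Let $V\subset\mathbb{C}^{\cA}$ be the space of row vectors whose entries sum to zero. It is invariant under right multiplication by stochastic matrices.

\begin{definition}\label{def:rho}
For a complex number $\omega$ with $\omega^g=1$, the \textbf{twisted substitution matrix} is
\[
\bM_\omega=\sum_\ell p_\ell\,\bM_{\omega,\ell},\qquad\text{where}\quad \bM_{\omega,\ell}=\sum_{j=0}^{\ell-1}\omega^j\,\bP_{\ell,j}.
\]
Let $\rho_\omega$ be the largest real part of an eigenvalue of $\bM_\omega$ on $V$, and let $\rho=\max_{\omega^g=1}\rho_\omega$.
\end{definition}

The next lemma relates $\rho$ to the $k$-substitution matrices $\bM^{(k)}$ of \cite{Eli,KE}. The definition of these matrices and the proof are in the Appendix. A similar fact is known for deterministic substitutions \cite{Que}.

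\begin{lemma}\label{lem:spec}
For every $k\ge1$, all non-leading eigenvalues of $\bM^{(k)}$ have real part less than $k+(\tau-1)/2$ if and only if $\rho_1<(\tau+1)/2$.
\end{lemma}

\begin{example}\label{ex:run1}
In \textbf{noisy tandem duplication} \cite{EFSB}, $\cA=\{0,1\}$, and $\vt(a)$ is $aa$ with probability $1-\delta$ and $a\bar a$ with probability $\delta$. Here $\tau=2$ and $g=1$. On $V$, the matrices $\bP_{2,0}$ and $\bP_{2,1}$ act as the scalars $1$ and $1-2\delta$. Hence $\rho=2-2\delta$, and the spectral condition of the CLT holds exactly when $\delta>1/4$.
\end{example}

\begin{definition}
A \textbf{read of fidelity} $\eps\in(0,1]$ keeps each symbol with probability $\eps$ and otherwise replaces it with a uniform symbol, independently over positions. The read is \textbf{exact} if $\eps=1$. Let $Q^\eps_{x,n}$ be the distribution of the read of $S_x(n)$.

The \textbf{permanent capacity} $\sC_\eps$ is the supremum of the numbers $r$ for which there are codes $\cC\subseteq\cA^m$, with $m\to\infty$ and $|\cC|\ge d^{rm}$, whose maximal decoding error probability tends to zero uniformly in $n$. The decoder sees the read of $S_x(n)$ and may depend on $n$.
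\end{definition}

We use the standard embedding in continuous time \cite{AK}. Every symbol mutates at rate one, independently of the others. The successive values of the word are then $S_x(0),S_x(1),\dots$, and different symbols have independent descendants. Let $Y(t)$ be the length at time $t$. Then $e^{-\alpha t}Y(t)$ is an $L^2$-bounded martingale. For fixed $t$, the variable $Y(t)$ has a finite exponential moment. Indeed, if every mutation had length $\Lambda$, the number of mutations would be negative binomial.

The \textbf{shape} of the process is the record of the times, positions and lengths of its mutations. The \textbf{history} up to time $t$ is only the sequence of their lengths. Because the law is length-oblivious, the distribution of the shape depends on $x$ only through $|x|$. Given the history, the successive positions are independent and uniform.

\section{Main Results and Proof Outline}\label{sec:main}

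\begin{theorem}\label{th:threshold}
Consider a length-oblivious mutation law with $\tau>1$.
\begin{enumerate}
\item Suppose that $\rho<(\tau+1)/2$. There are constants $\eps_0,c,C>0$, depending only on the law, such that the following holds for all $\eps\le\eps_0$ and $m,n\ge1$. If $x,y\in\cA^m$ have the same first symbol and the same last symbol, then
\begin{equation}\label{eq:KL}
D\big(Q^\eps_{y,n}\,\big\|\,Q^\eps_{x,n}\big)\le C\,d_H(x,y)\,(m/n)^c .
\end{equation}
Every code $\cC\subseteq\cA^m$ that can be decoded after $n$ steps with average error probability at most $1/2$ satisfies
\begin{equation}\label{eq:size}
\log|\cC|\le C+Cm\,(m/n)^c .
\end{equation}
In particular, $\sC_\eps=0$.
\item Suppose that $\rho>(\tau+1)/2$. Then $\sC_\eps>0$ for every $\eps\in(0,1]$, and the decoder does not need to know $n$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:spec}, if $g=1$ then the hypothesis of part 1 is the spectral condition of the CLT, for any one value of $k$. This is the case whenever $p_2>0$.

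\begin{example}\label{ex:run2}
We continue Example~\ref{ex:run1}. For $\delta<1/4$, data can be stored forever at a positive rate, with reads of any positive fidelity. For $\delta>1/4$ and small $\eps$, only a bounded number of bits is left after $m^{1+1/c}$ steps. The value $1/4$ is also the threshold for the majority rule on random recursive trees \cite{ADLV}, while Theorem~\ref{th:threshold} covers every decoder. The first symbol of the word never changes, so the condition on the end symbols in \eqref{eq:KL} cannot be dropped.
\end{example}

\begin{example}
The twisted matrices are needed. Over $\{0,1\}$, let $\vt(a)=a\bar aa$ with probability $1-\delta$, and let $\vt(a)$ be a uniform word of length three otherwise. Then $\tau=3$, $g=2$, $\rho_1=1-\delta$ and $\rho_{-1}=3(1-\delta)$. The spectral condition of the CLT always holds, yet $\sC_\eps>0$ for all $\eps>0$ when $\delta<1/3$.
\end{example}

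We turn to exact reads. An instance of the Post correspondence problem (PCP) is a list of pairs $(u_i^0,u_i^1)$, $1\le i\le q$, of nonempty words over two letters. A solution is a nonempty sequence $i_1,\dots,i_s$ with $u^0_{i_1}\cdots u^0_{i_s}=u^1_{i_1}\cdots u^1_{i_s}$. It is undecidable whether a solution exists \cite{Post}.

\begin{theorem}\label{th:undec}
Fix $d\ge4$. There is an algorithm that takes a PCP instance and an integer $r\ge2$, and returns a length-oblivious law on $d$ symbols, with rational probabilities, $\tau>1$ and $\rho\le1/4$, that has the following properties.
\begin{enumerate}
\item If the instance has no solution, then for every $m$ there is a code $\cC\subseteq\cA^m$ with $|\cC|\ge d^{(1-1/r)m}$ such that no word can be reached by mutations from two different codewords.
\item If the instance has a solution, then $d_{TV}(S_x(n),S_y(n))\to0$ as $n\to\infty$, for all words $x,y$ of equal length.
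\end{enumerate}
\end{theorem}

In the first case $\sC_1\ge1-1/r$, with zero error probability, and in the second case $\sC_1=0$. All of these laws fall under part 1 of Theorem~\ref{th:threshold}, which therefore does not extend to exact reads.

\begin{corollary}\label{cor:undec}
Fix $d\ge4$, and consider length-oblivious laws with rational probabilities, $\tau>1$ and $\rho\le1/4$. No algorithm approximates $\sC_1$, or its zero-error version, within a fixed additive error smaller than $1/2$. Moreover, among the laws that satisfy the conclusion of part 2 of Theorem~\ref{th:undec}, no computable function of the law bounds the first $n$ for which $d_{TV}(S_a(n),S_b(n))<1$ for all $a,b\in\cA$.
\end{corollary}

\subsection*{Standing Assumptions}
In Sections~\ref{sec:one} and~\ref{sec:contract} we assume that $\rho<(\tau+1)/2$, and in Section~\ref{sec:codes} that $\rho>(\tau+1)/2$. Unless stated otherwise, the positive constants $c,C$, and those in $O(\cdot)$, depend only on the law. They may change from line to line.

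\subsection*{Outline of the Proof}
\textbf{Step 1: The influence of one symbol (Section~\ref{sec:one}).} We change one symbol and follow the effect on the distribution of each of its descendants, averaging over the positions of the mutations. An energy estimate shows that this effect stays bounded in $\ell^2$ and concentrates at the two ends of the descendant word.

\textbf{Step 2: Hiding the ends (Section~\ref{sec:contract}).} We group the symbols in threes. The ends of the word descended from the middle symbol lie at positions that cannot be guessed, so its influence averages out.

\textbf{Step 3: Contraction (Section~\ref{sec:contract}).} Every interior symbol is a middle symbol in one of three groupings. This gives a contraction of all finite differences of a test function at once. Strong read noise starts the iteration.

\textbf{Step 4: Codes (Section~\ref{sec:codes}).} Above the threshold, a twisted symbol count survives in every long block. An outer code for insertions and deletions restores synchronization.

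\textbf{Step 5: Exact reads (Section~\ref{sec:exact}).} We let each symbol pass its value to its offspring by additive secret sharing. If parsing is unambiguous, the shares are always recovered. A PCP solution occasionally erases a share, and these erasures spread to the top of the tree.

\section{The Influence of One Symbol}\label{sec:one}

Fix $a,b\in\cA$ and run the process from a single symbol. Let $\theta_i(t)\in V$ be the conditional distribution of the $i$th symbol at time $t$, given the history, when the starting symbol is $b$, minus the same distribution when the starting symbol is $a$. More generally, a \textbf{profile} on a word of length $Y$ is a sequence $(\theta_i)_{i\in\mathbb{Z}}$ in $V$ that vanishes outside $\{1,\dots,Y\}$. We write $\|\theta\|^2=\sum_i|\theta_i|^2$, with the Euclidean norm on $V$.

Consider a mutation of length $\ell=h+1$. It occurs to the right of the new position $i$, or entirely to its left, or it writes that position. Counting these cases gives the new profile
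\begin{equation}\label{eq:rec}
\theta'_i=\xi_i\theta_i+\zeta_i\theta_{i-h}+\frac1Y\sum_{j=0}^{h}\theta_{i-j}\bP_{\ell,j},
\qquad \xi_i=\frac{Y-i}{Y},\quad \zeta_i=\frac{i-\ell}{Y}.
\end{equation}
This holds for all $i\in\mathbb{Z}$, since a negative coefficient always multiplies a zero entry. Let $\Phi_{s,t}$ be the random linear map that applies \eqref{eq:rec} at each mutation in $(s,t]$. The \textbf{margin of width $D$} consists of the first $D$ and the last $D$ positions of a word.

\begin{lemma}\label{lem:energy}
There is an integer $D_0$ with the following property. If a deterministic profile $\theta$ vanishes on the margin of width $D_0$, then so does $\Phi_{0,t}\theta$, and
\[
\E\|\Phi_{0,t}\theta\|^2\le Ce^{-ct}\|\theta\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
The claim about the margin follows from \eqref{eq:rec}. Let $D_0\ge4\Lambda$. The constants below do not depend on $D_0$. We may assume that $\theta\ne0$, so that $Y>2D_0$.

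Fix $\rho'$ with $\rho<\rho'<(\tau+1)/2$. For each $\omega$ with $\omega^g=1$, the Jordan form provides an inner product on $V$ with $\Re\langle v\bM_\omega,v\rangle_\omega\le\rho'|v|_\omega^2$. Define
\[
\phi^\omega_i=\sum_{s=0}^{g-1}\omega^{-s}\theta_{i-s},\qquad \cE(\theta)=\sum_{\omega^g=1}\|\phi^\omega\|_\omega^2 .
\]
By Parseval's identity on $\mathbb{Z}/g\mathbb{Z}$, we have $c\|\theta\|^2\le\cE(\theta)\le C\|\theta\|^2$ for every finitely supported sequence $\theta$.

Write $(\nabla_h\theta)_i=\theta_i-\theta_{i-h}$. Then $\|\nabla_{h+h'}\theta\|\le\|\nabla_h\theta\|+\|\nabla_{h'}\theta\|$ and $\|\nabla_{-h}\theta\|=\|\nabla_h\theta\|$. Each increment $\ell-1$ is a multiple of $g$, and $g$ is an integer combination of the increments. Therefore
\begin{equation}\label{eq:bezout}
\|\nabla_{\ell-1}\theta\|\le C\|\nabla_g\theta\|\quad\text{if }p_\ell>0,\qquad
\sum_\ell p_\ell\|\nabla_{\ell-1}\theta\|^2\ge c\|\nabla_g\theta\|^2 .
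\end{equation}

Fix $\omega$ and $\ell=h+1$, and drop $\omega$ from $\phi$ and from the inner product. We have
\[
\phi_{i-1}=\omega\big(\phi_i-(\nabla_g\theta)_i\big),\qquad \xi_{i-s}=\xi_i+s/Y,\qquad \zeta_{i-s}=\zeta_i-s/Y .
\]
Substituting these in \eqref{eq:rec} and using \eqref{eq:bezout} gives
\[
\phi'=\psi+\frac1Y\big(\phi\bM_{\omega,\ell}+e\big),\qquad \psi_i=\xi_i\phi_i+\zeta_i\phi_{i-h},\qquad \|e\|\le C\|\nabla_g\theta\| .
\]
Now $\xi_i+\zeta_i=1-\ell/Y$ and $\xi_i+\zeta_{i+h}=1-1/Y$. The identity
\[
|\xi v+\zeta w|^2=(\xi+\zeta)\big(\xi|v|^2+\zeta|w|^2\big)-\xi\zeta|v-w|^2
\]
therefore yields
\[
\|\psi\|^2=\Big(1-\frac\ell Y\Big)\Big(1-\frac1Y\Big)\|\phi\|^2-\sum_i\xi_i\zeta_i\,|(\nabla_h\phi)_i|^2 .
\]
On the support of $\nabla_h\phi$ we have $D_0<i\le Y-D_0+2\Lambda$. There, $\xi_i$ and $\zeta_i$ are at least $D_0/(2Y)$, and their sum lies in $[1/2,1]$. Hence $\xi_i\zeta_i\ge D_0/(8Y)$. Also $\psi_i-\phi_i=-(\ell/Y)\phi_i-\zeta_i(\nabla_h\phi)_i$, so
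\[
\|\psi-\phi\|\le C\big(\|\theta\|/Y+\|\nabla_g\theta\|\big).
\]
Expanding $\|\phi'\|^2$, and using $\|\nabla_g\theta\|\le2\|\theta\|$, we obtain
\[
Y\big(\|\phi'\|^2-\|\phi\|^2\big)\le-(\ell+1)\|\phi\|^2+2\Re\langle\phi\bM_{\omega,\ell},\phi\rangle-\frac{D_0}8\|\nabla_h\phi\|^2+C\|\theta\|\,\|\nabla_g\theta\|+\frac CY\|\theta\|^2 .
\]

Mutations of length $\ell$ occur at rate $Yp_\ell$. We average over $\ell$, sum over $\omega$, and note that $\sum_\omega\|\nabla_h\phi^\omega\|^2_\omega=\cE(\nabla_h\theta)$. By \eqref{eq:bezout}, the drift of $\cE$ is at most
\[
-(\tau+1-2\rho')\,\cE(\theta)-cD_0\|\nabla_g\theta\|^2+C\|\theta\|\,\|\nabla_g\theta\|+\frac C{D_0}\|\theta\|^2 .
\]
The last three terms sum to at most $C'\|\theta\|^2/D_0$ for a constant $C'$. Since $\tau+1-2\rho'>0$, the drift is at most $-c\,\cE(\theta)$ once $D_0$ is large. Thus $e^{ct}\cE(\Phi_{0,t}\theta)$ is a nonnegative local supermartingale, and the bound follows.
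\end{IEEEproof}

We fix this $D_0$ and return to the profile $\theta(t)$ of one symbol. Let $\theta^{>D}(t)$ be $\theta(t)$ with its entries on the margin of width $D$ set to zero.

\begin{lemma}\label{lem:tight}
For $t$ ranging over the nonnegative integers,
\[
\sup_t\E\|\theta(t)\|^2<\infty,\qquad \lim_{D\to\infty}\ \limsup_{t\to\infty}\ \E\|\theta^{>D}(t)\|^2=0 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the restriction of a profile to the margin of width $D_0$. For $s<t$, let $q_i$ be the conditional probability, given the history, that position $i$ at time $t$ descends from this margin at time $s$. The numbers $q_i$ evolve by \eqref{eq:rec} with every matrix replaced by $1$. Stochastic matrices do not increase the $\ell^1$ norm, and every $\theta_i(s)$ has $\ell^1$ norm at most $2$. Hence
\begin{equation}\label{eq:margin}
\big|(\Phi_{s,t}\Pi\theta(s))_i\big|^2\le4q_i^2\le4q_i .
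\end{equation}

Put $\psi_j=(1-\Pi)\Phi_{j-1,j}\Pi\theta(j-1)$. By \eqref{eq:margin}, $\E\|\psi_j\|^2\le8D_0e^\alpha$. Profiles that vanish on the margin continue to do so, and therefore
\[
\theta(t)=\Pi\theta(t)+\sum_{j=1}^t\Phi_{j,t}\psi_j .
\]
The first term is bounded. By Lemma~\ref{lem:energy} and the Markov property, the $j$th term of the sum has $L^2$ norm at most $Ce^{-c(t-j)}$. This proves the first assertion.

For the second, fix an integer $u$ and write
\[
\theta(t)=\Phi_{t-u,t}(1-\Pi)\theta(t-u)+\Phi_{t-u,t}\Pi\theta(t-u).
\]
The first term has expected squared norm at most $Ce^{-cu}$. Let $Z_u$ be the length at time $u$ of a word of initial length $D_0$. By \eqref{eq:margin}, the part of the second term outside the margin of width $D$ has expected squared norm at most $8\,\E(Z_u-D)_+$. Let $D\to\infty$ and then $u\to\infty$.
\end{IEEEproof}

\section{Contraction of Finite Differences}\label{sec:contract}

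We add a step counter to the process, so that a state is a pair $(\sigma,j)$ consisting of a word and an integer. Let $\sP_t$ be the transition semigroup. All words in this section have length at least three. A position is \textbf{interior} if it is neither the first nor the last.

Let $f$ be a function of the state. For a position $i$ and a symbol $z$, let $\partial_{i,z}f$ be the change in $f$ when the $i$th symbol is set to $z$. For a set $U$ of interior positions and $z\in\cA^U$, let $\partial_{U,z}=\prod_{i\in U}\partial_{i,z_i}$. If $\sigma'$ agrees with $\sigma$ outside a set $J$ of interior positions, then
\begin{equation}\label{eq:expand}
f(\sigma',j)=\sum_{U\subseteq J}\partial_{U,\sigma'_U}f(\sigma,j).
\end{equation}
For $R\ge1$ we define
\[
\Gamma_Rf=\sum_{U}\sum_{z\in\cA^U}R^{|U|}\,(\partial_{U,z}f)^2,
\]
where $U$ ranges over all sets of interior positions. The empty set contributes $f^2$. Our goal is the following estimate, whose form is modeled on the gradient estimates of Bakry and \'Emery \cite{BE}.

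\begin{theorem}\label{th:gradient}
There are $T,R_0\ge1$ such that, for every $R\ge R_0$ and every bounded real $f$,
\[
\Gamma_{2R}(\sP_Tf)\le\sP_T(\Gamma_Rf).
\]
\end{theorem}

\subsection{Blocks of three symbols}

Fix a word $x$ of length $m$ and an integer time $T$. A \textbf{block} is an interval $B\subseteq\{1,\dots,m\}$ with $1\le|B|\le3$. Let $W_B$ be the word descended from $B$ at time $T$. Let $G_B$ consist of the history of $B$ as a whole, together with the first symbol of $W_B$ if $1\in B$, and its last symbol if $m\in B$. Thus $G_B$ determines the length of $W_B$ and the number of steps taken in $B$. It does not say which of the symbols of $B$ these steps belong to.

The distribution of $G_B$ does not depend on the interior symbols of $x$. Let $v\in\cA^B$ agree with $x$ at the non-interior positions. For a set $U$ of positions of $W_B$ and $z\in\cA^U$, let $\mu_v(U,z)$ be the conditional probability, given $G_B$, that $W_B$ equals $z$ on $U$ when the block starts as $v$. For a nonempty set $I\subseteq B$ of interior positions and $b\in\cA^I$, put
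\[
A_{B,I,b}(U,z)=\partial_{I,b}\big[v\mapsto\mu_v(U,z)\big](x_B).
\]

\begin{lemma}\label{lem:block}
There is a constant $C_1\ge1$ with the following property. For every $\delta\in(0,1]$ there are $T$ and $R_0$ such that, for all $R\ge R_0$ and all $x,B,I,b$,
\[
R^{|I|}\;\E\sum_{U,z}R^{-|U|}A_{B,I,b}(U,z)^2\le
\begin{cases}\delta&\text{if $|B|=3$ and $I$ contains the middle of $B$,}\\ C_1&\text{always.}\end{cases}
\]
Moreover, $A_{B,I,b}(U,z)=0$ whenever $|U|<|I|$.
\end{lemma}

\begin{IEEEproof}
Only finitely many cases arise, so we may fix one and write $A=A_{B,I,b}$. Let $\cH$ consist of $G_B$ and the separate histories of the symbols of $B$. Its distribution does not depend on $v$ either. Hence $A=\E[\tilde A\mid G_B]$, where $\tilde A$ is defined like $A$ but with conditioning on $\cH$.

Given $\cH$, the word $W_B$ is cut at known places into independent segments, one for each symbol of $B$. Thus $\tilde A(U,z)$ is a product over the segments. The factor of a symbol in $I$ is a difference of two probabilities, and every other factor is a probability. It follows that $|\tilde A|\le1$, and that $\tilde A(U,z)=0$ unless $U$ meets the segment of every $i\in I$. This proves the last assertion. We split the remaining terms according to $|U|$.

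\emph{Terms with $|U|>|I|$.} Let $N=|W_B|$. For fixed $T$, choose $R_1\ge1$ with $\E(1+d/R_1)^N<\infty$. For $R\ge R_1$, these terms contribute at most
\[
\E\sum_{u>|I|}\binom Nu d^uR^{|I|-u}\le\frac{R_1^4}{R}\,\E(1+d/R_1)^N .
\]
This is at most $\delta/2$ when $R_0$ is large enough in terms of $T$.

\emph{Terms with $|U|=|I|$.} From now on we restrict $A$ and $\tilde A$ to such sets $U$. Then $\tilde A$ is the tensor product of the profiles $\theta^{(i)}(T)$, $i\in I$, where $\theta^{(i)}$ compares the starting symbols $b_i$ and $x_i$ and is placed on the segment of $i$. These profiles are independent. Jensen's inequality and Lemma~\ref{lem:tight} give
\[
\E\|A\|^2\le\prod_{i\in I}\E\|\theta^{(i)}(T)\|^2\le C,
\]
uniformly in $T$. This gives $C_1$. It remains to show that $\E\|A\|^2\to0$ as $T\to\infty$ when $I$ contains the middle of a block of three.

Let $\bar A$ be obtained from $\tilde A$ by restricting each $\theta^{(i)}(T)$ to the margin of width $D$ of its own segment. By Lemma~\ref{lem:tight} and independence, $\limsup_T\E\|\tilde A-\bar A\|^2\to0$ as $D\to\infty$. So it suffices to show, for fixed $D$, that $\E\|\E[\bar A\mid G_B]\|^2\to0$.

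The entries of $\bar A$ have absolute value at most $1$, and their absolute values sum to at most $(4D)^3$. Let $N_1$ and $N_3$ be the lengths of the two outer segments. If $\bar A(U,z)\ne0$, then $U$ meets $(N_1,N_1+D]$ or $(N-N_3-D,N-N_3]$. Put $\pi_i=\max_k\Pr(N_i=k\mid G_B)$. Since $G_B$ determines $N$ and $|U|\le3$, every entry of $\E[\bar A\mid G_B]$ has absolute value at most $3D(\pi_1+\pi_3)$. Hence
\[
\|\E[\bar A\mid G_B]\|^2\le(4D)^3\cdot3D(\pi_1+\pi_3).
\]

Finally, we show that $\E\pi_i\to0$. The end symbols in $G_B$ take at most $d^2$ values. Removing them from the conditioning therefore reduces $\E\pi_i$ by a factor of at most $d^2$. Given only the history of the block, $N_i$ evolves as a P\'olya urn with prescribed increments. At a step with total length $Y$ and increment $h\ge1$, its distribution $\nu$, supported on $\{1,\dots,Y-1\}$, becomes
\[
\nu'(k)=\frac{Y-k}{Y}\,\nu(k)+\frac{k-h}{Y}\,\nu(k-h).
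\]
If both terms are nonzero, their coefficients sum to $1-h/Y$. If only one is nonzero, its coefficient is at most $1-1/Y$. Thus $\max\nu'\le(1-1/Y)\max\nu$. Steps with $h=0$ do not change $\nu$. At the $j$th step with $h\ge1$ we have $Y\le3+\Lambda j$, and the number of such steps tends to infinity with $T$. Since $\prod_j\big(1-\frac1{3+\Lambda j}\big)=0$, the claim follows by bounded convergence.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gradient}]
Choose $\delta\in(0,1]$ so small that $\kappa=2dC_1\delta^{1/3}$ satisfies $(1+\kappa)^3-1\le1/3$. Take $T$ and $R_0$ from Lemma~\ref{lem:block}. Fix a state $(x,j)$ with $|x|=m$, and let $(\sigma,j')$ be the state at time $T$.

For $o\in\{0,1,2\}$, partition $\{1,\dots,m\}$ into blocks by intersecting it with the intervals $\{i-1,i,i+1\}$, $i\equiv o\pmod3$. An interior position $i$ is the middle of a block of three in the partition with $o\equiv i$.

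Fix $o$. For a block $B$, let $J_B$ be the set of interior positions of $\sigma$ that lie in $W_B$. We identify these with positions of $W_B$. For a family $\cB$ of blocks, put
\[
H_o(\cB)=\E\sum_{U,z}R^{|U|}\big(\partial_{U,z}f(\sigma,j')\big)^2,
\]
where the sum is over the sets $U$ of interior positions that meet $J_B$ exactly for $B\in\cB$. Then
\begin{equation}\label{eq:Hsum}
\sum_{\cB\ne\emptyset}H_o(\cB)=\sP_T(\Gamma_Rf-f^2)(x,j).
\end{equation}

Let $I\ne\emptyset$ be a set of interior positions of $x$, and let $\cB_o(I)$ be the family of blocks that meet $I$. Suppose that $y$ differs from $x$ only on $I$. We can sample the state at time $T$ from $(y,j)$ as follows: for each $B\in\cB_o(I)$, resample $W_B$ given $G_B$, using the starting block $y_B$. This leaves $j'$ and all lengths unchanged, and alters $\sigma$ only within the sets $J_B$. By \eqref{eq:expand},
\[
\sP_Tf(y,j)=\E\sum_{(U_B,z_B)_B}\ \prod_{B\in\cB_o(I)}\mu_{y_B}(U_B,z_B)\ \partial_{U,z}f(\sigma,j').
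\]
Here $U_B\subseteq J_B$, the set $U$ is the union of the $U_B$, and $z$ combines the $z_B$.

Apply $\partial_{I,b}$ in the variable $y$. Each factor $\mu_{y_B}$ becomes $A_{B,I\cap B,b}$, which vanishes for $U_B=\emptyset$. We now apply the Cauchy--Schwarz inequality to the sum and the expectation together. Since the variables $G_B$ are independent, this gives
\[
\big(\partial_{I,b}\sP_Tf(x,j)\big)^2\le H_o(\cB_o(I))\prod_{B\in\cB_o(I)}\E\sum_{U,z}R^{-|U|}A_{B,I\cap B,b}(U,z)^2 .
\]

The left side does not depend on $o$. For each $I$ we choose $o$ so that at least a third of the positions in $I$ are middles. By Lemma~\ref{lem:block}, the product is then at most $(C_1\delta^{1/3}/R)^{|I|}$. Summing over $I$ and $b$,
\begin{align*}
\sum_{I\ne\emptyset}\sum_b(2R)^{|I|}\big(\partial_{I,b}\sP_Tf\big)^2
&\le\sum_o\sum_{\cB\ne\emptyset}H_o(\cB)\sum_{I:\,\cB_o(I)=\cB}\kappa^{|I|}\\
&\le\sum_o\sum_{\cB\ne\emptyset}H_o(\cB)\big((1+\kappa)^3-1\big)^{|\cB|}
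\ \le\ \sP_T(\Gamma_Rf-f^2),
\end{align*}
where the last step uses \eqref{eq:Hsum}. Adding $(\sP_Tf)^2\le\sP_T(f^2)$ completes the proof.
\end{IEEEproof}

\subsection{The read noise}

Fix $T$ and $R=R_0$ as in Theorem~\ref{th:gradient}, and fix $n\ge1$. Let $\varphi$ be a bounded real function of words. For the process started from $(\sigma,j)$, let $F$ be the event that the counter jumps to $n$ during $(0,T]$. Define
\[
f_\varphi(\sigma,j)=\E\big[\varphi(\text{the read of the word just after that jump});\,F\big].
\]

\begin{lemma}\label{lem:read}
There is $\eps_0\in(0,1)$, depending only on the law, such that $\Gamma_Rf_\varphi\le f_{\varphi^2}$ for all $\eps\le\eps_0$, all $n$ and all $\varphi$.
\end{lemma}

\begin{IEEEproof}
Condition on the shape up to time $T$, which determines $F$. On $F$, the read word is a concatenation of independent pieces of known lengths, one for each symbol of $\sigma$. Let $\nu_{i,a}$ be the distribution of the $i$th piece when $\sigma_i=a$. Its length is at most the number $N_i$ of descendants of position $i$ at time $T$. The variables $N_i$ are independent and identically distributed.

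Let $\eta$ be the largest chi-square divergence between the reads of two single symbols. Then $\eta\to0$ as $\eps\to0$. By the product formula and the joint convexity of $\chi^2$, the function $\xi_{i,a}=\nu_{i,a}/\nu_{i,\sigma_i}-1$ has mean zero and second moment at most $(1+\eta)^{N_i}-1$ under $\nu_{i,\sigma_i}$.

Let $\varphi=\sum_U\varphi_U$ be the Efron--Stein decomposition \cite{ES} under $\bigotimes_i\nu_{i,\sigma_i}$. The components are orthogonal, and a product of mean-zero functions of the pieces in $U$ is orthogonal to all of them except $\varphi_U$. Hence
\[
|\partial_{U,z}f_\varphi|=\Big|\E\Big[\varphi\prod_{i\in U}\xi_{i,z_i};F\Big]\Big|
\le\E\Big[\|\varphi_U\|_2\prod_{i\in U}\big((1+\eta)^{N_i}-1\big)^{1/2};F\Big].
\]
Put $\gamma=\E(1+\eta)^{N_1}-1$. The Cauchy--Schwarz inequality gives
\[
(\partial_{U,z}f_\varphi)^2\le\gamma^{|U|}\,\E\big[\|\varphi_U\|_2^2;F\big].
\]
Since $N_1$ has an exponential moment, we can choose $\eps_0$ so that $Rd\gamma\le1$ for all $\eps\le\eps_0$. Summing over $U$ and $z$ proves the lemma.
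\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:threshold}, part 1]
We may assume that $h=d_H(x,y)\ge1$, so that $m\ge3$. For $k\ge0$, let $E_k$ be the event that step $n$ occurs during $(kT,(k+1)T]$. Its probability $P_k$ is the same for $x$ and $y$. For $P_k>0$, let $Q_{x,k}$ be the distribution of the read of $S_x(n)$ given $E_k$. Then $\sP_{kT}f_\varphi(x,0)=P_k\,Q_{x,k}(\varphi)$.

We apply Theorem~\ref{th:gradient} $k$ times, and then Lemma~\ref{lem:read}, to get
\[
\Gamma_{2^kR}(\sP_{kT}f_\varphi)(x,0)\le P_k\,Q_{x,k}(\varphi^2).
\]
Put $\beta_k=(1+2^{-k})^h$. By \eqref{eq:expand} and the Cauchy--Schwarz inequality,
\[
P_k^2\big(Q_{y,k}(\varphi)-Q_{x,k}(\varphi)\big)^2\le(\beta_k-1)\,P_k\,Q_{x,k}(\varphi^2).
\]
This holds for all bounded $\varphi$, so $\chi^2(Q_{y,k}\|Q_{x,k})\le(\beta_k-1)/P_k$. The convexity of $D$ and the inequality $D\le\log(1+\chi^2)$ now give
\[
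D\big(Q^\eps_{y,n}\|Q^\eps_{x,n}\big)\le\sum_kP_k\log\Big(1+\frac{\beta_k-1}{P_k}\Big).
\]

By concavity, the $k$th term is at most $\log\beta_k\le h2^{-k}$. It is also at most $P_k\log(\beta_k/P_k)\le2h\sqrt{P_k}$. The expected number of steps up to time $t$ is at most $me^{\alpha t}/\alpha$, so Markov's inequality gives $P_k\le C(m/n)e^{\alpha kT}$. For any $s\in(0,1)$, the $k$th term is therefore at most
\[
Ch\,2^{-(1-s)k}\big((m/n)e^{\alpha kT}\big)^{s/2}.
\]
For small $s$ these bounds form a convergent geometric series. This proves \eqref{eq:KL} with $c=s/2$.

Now choose a codeword uniformly at random. Its two end symbols have entropy at most $2\log d$. Given these symbols, the mutual information between the codeword and the read is at most the largest divergence in \eqref{eq:KL}. Fano's inequality gives \eqref{eq:size}.
\end{IEEEproof}

\section{Codes Above the Threshold}\label{sec:codes}

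Let $\lambda$ be an eigenvalue of some $\bM_\omega$ on $V$ with $\Re\lambda=\rho$, and put $\beta=\rho-1>\alpha/2$. We first find a nonconstant function $u:\cA\to\mathbb{C}$ with $\bM_\omega u=\lambda u$.

The dual of $V$ is the space of functions modulo constants. So there is a nonconstant $u$ with $\bM_\omega u=\lambda u+\gamma\mathbf{1}$ for some scalar $\gamma$. We have $\bM_1\mathbf{1}=\tau\mathbf{1}$, and $\bM_\omega\mathbf{1}=\mathbf{1}$ for $\omega\ne1$. Since $\Re\lambda>1$, adding a constant to $u$ removes $\gamma$, unless $\omega=1$ and $\lambda=\tau$. In that case $\gamma=0$ already, because the powers of the stochastic matrix $\bM_1/\tau$ are bounded.

Define the twisted count
\[
Z(w)=\sum_{i=1}^{|w|}\omega^{i-1}u(w_i).
\]
A mutation shifts the later positions by a multiple of $g$. Therefore, if $Z(t)$ is the twisted count at time $t$, then $e^{-(\lambda-1)t}Z(t)$ is a martingale, as in \cite{KS}. The jumps of $Z(t)$ are bounded and occur at rate $Y(t)$. For a single starting symbol, the variance of the martingale is thus at most $C\int_0^\infty e^{(\alpha-2\beta)t}\,dt<\infty$.

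The decoder will not know where the descendants of a symbol end, so we also need to control prefixes.

\begin{lemma}\label{lem:prefix}
Start from one symbol, and let $Z^*(t)$ be the maximum of $|Z(w)|$ over the prefixes $w$ of the word at time $t$. Then $\E\sup_te^{-2\beta t}Z^*(t)^2<\infty$.
\end{lemma}

\begin{IEEEproof}
Let $s(T)$ be the largest $L^2$ norm of $\sup_{t\le T}e^{-\beta t}Z^*(t)$ over the starting symbols. It is finite, since $Z^*(t)\le CY(t)$. Times $t\le1$ contribute at most a constant.

For $t\ge1$, a prefix consists of the complete descendants of some of the $Y(1)$ symbols present at time $1$, followed by a prefix of the descendants of one more. By Doob's inequality, the complete parts contribute at most a constant to $s(T)$. For the last part we bound the square of a maximum by the sum of the squares, and use $\E Y(1)=e^\alpha$. This gives
\[
s(T)\le C+e^{\alpha/2-\beta}s(T).
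\]
Since $\beta>\alpha/2$, the function $s(T)$ is bounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:threshold}, part 2]
\emph{Encoding.} There is $\delta>0$ such that, for all large $M$, there is a binary code of length $M$ and size at least $2^{\delta M}$ in which no two codewords have a common subsequence of length at least $(1-\delta)M$. A greedy choice gives such a code, since each codeword excludes at most $\binom M{\lfloor\delta M\rfloor}^22^{\delta M}$ words; see \cite{SZ} for efficient constructions.

Fix an integer $K>18/\delta$. Let $L$ be a multiple of $g$ that is large in terms of $K$ and $\eps$. Choose $v_0,v_1\in\cA^g$ that differ only in their first symbols, on which $u$ takes different values. Then the numbers $z_e=Z(v_e)/g$, $e\in\{0,1\}$, are distinct. We encode each bit $e$ of the outer codeword by the \emph{run} $v_e^{L/g}$. The stored word $x$ has length $m=LM$, and the rate is positive and independent of $M$.

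\emph{Good runs.} Let $Y_i(t)$, $Z_i(t)$ and $Z_i^*(t)$ refer to the word descended from $x_i$. This word begins at a position congruent to $i$ modulo $g$. Call a run \emph{good} if, for all $t\ge0$ and all intervals $I$ in the run, each of
\[
\Big|\sum_{i\in I}\big(e^{-\alpha t}Y_i(t)-1\big)\Big|,\qquad
\Big|\sum_{i\in I}\omega^{i-1}\big(e^{-(\lambda-1)t}Z_i(t)-u(x_i)\big)\Big|,\qquad
\max_{i\in I}e^{-\beta t}Z_i^*(t)
\]
is at most $L^{2/3}$.

The first two expressions are sums of independent centered martingales that are bounded in $L^2$. We apply Doob's inequality first in $t$ and then in the endpoint of the sum. This shows that their suprema have second moment $O(L)$. For the third expression we use Lemma~\ref{lem:prefix} and a union bound. Thus each run is bad with probability $O(L^{-1/3})\le1/(2K)$, independently of the others.

With probability tending to one as $M\to\infty$, at most $M/K$ runs are bad and
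\begin{equation}\label{eq:length}
\sup_t\big|e^{-\alpha t}Y(t)/m-1\big|\le m^{-1/3}.
\end{equation}
We condition on a realization of the process with these two properties. Neither of them depends on $n$.

\emph{Decoding the cells.} Let $t$ be the time of step $n$. The decoder computes $\hat t=\alpha^{-1}\log(Y(t)/m)$, which is $t+O(m^{-1/3})$ by \eqref{eq:length}. It cuts the read word $\sigma$ into $KM$ consecutive cells whose lengths differ by at most one. For large $M$, every cell has length $(L/K+O(1))e^{\alpha t}$.

Let $\bar u$ be the average of $u$ over $\cA$, and let $\hat u=(u-(1-\eps)\bar u)/\eps$. Then $\hat u(\sigma_i)$ is an unbiased estimate of the value of $u$ at the true $i$th symbol. For each cell the decoder computes
\[
X=e^{-(\lambda-1)\hat t}\sum_{i\in\text{cell}}\omega^{i-1}\hat u(\sigma_i),
\]
and outputs the bit $e$ for which $(L/K)z_e$ is closest to $X$.

Consider a cell that lies within the descendants of a good run with bit $e$. It consists of the complete descendants of $L/K+O(L^{2/3})$ consecutive symbols and at most two fragments. The twisted count of a fragment is a difference of two prefix counts. Over the read noise, $X$ therefore has mean $(L/K)z_e+O(L^{2/3})$. Its variance is $O(\eps^{-2}Le^{(\alpha-2\beta)t})=O(\eps^{-2}L)$. For large $L$, the cell is decoded wrongly with probability at most $1/(2K)$, independently of the other cells.

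\emph{Synchronization.} The descendants of a good run have total length $(L+O(L^{2/3}))e^{\alpha t}$. For large $L$ they contain $K-2$ consecutive complete cells, and we select these cells. With probability tending to one, uniformly in $n$, at most $M$ selected cells are decoded wrongly. At least $(K-2)(M-M/K)-M\ge(K-4)M$ selected cells are then correct.

For each residue $r$ modulo $K$, the bits of the cells with index congruent to $r$ form a word $w^r\in\{0,1\}^M$. Each run has at most one selected cell in each residue class. So the correct selected cells of class $r$ give a common subsequence of $w^r$ and the outer codeword. Averaged over $r$, its length is at least $M-4M/K$. Hence its length is at least $M-9M/K$ for more than half of the residues.

Since $18/K<\delta$, at most one outer codeword has a common subsequence of this length with a given word $w^r$. The decoder finds such a codeword for each $r$, if there is one, and takes the majority.
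\end{IEEEproof}

\section{Exact Reads}\label{sec:exact}

In this section we prove Theorem~\ref{th:undec}. We use the classical encoding of PCP by two linear grammars \cite{BPS}. Unlike the terminals of a grammar, the symbols that carry the encoding will themselves keep mutating. We also have to show that one ambiguity destroys all the information.

\subsection{The law}

Identify $\cA$ with $\mathbb{Z}/d\mathbb{Z}$. By doubling every letter of the PCP instance, we may assume that all its words have length at least two. Increase $r$, if necessary, so that $r\ge\max\{q+6,d\}$.

We choose $q+5$ distinct \textbf{tokens} among the words
\[
2^r\,3^j\,2\,3^{r-j},\qquad 1\le j\le r-1,
\]
where the exponents denote repetition. Two are \emph{letter tokens}, in which we write the words $u^c_i$. The others are the \emph{index tokens} $\mathsf{t}_1,\dots,\mathsf{t}_q$, a token $\#$, and two \emph{brackets} $\langle$ and $\rangle$.

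Every token ends with $3$ and contains $2^r$ only as a prefix. Hence two occurrences of tokens in a word either coincide or are disjoint, as in Gilbert's synchronizing codes \cite{Gil}. A word is \textbf{token-free} if no token occurs in it.

There are two kinds of rules. The $4q$ \textbf{chain rules} are
\[
c\to u^c_i\;c\;\mathsf{t}_i,\qquad c\to u^c_i\;\#\;\mathsf{t}_i\qquad(c\in\{0,1\},\ 1\le i\le q).
\]
The \textbf{sum rules} are
\[
a\to\langle\,z_1\cdots z_{d-1}\,3^j\,\rangle\qquad(a\in\cA,\ z_1+\dots+z_{d-1}=a,\ j\ge0).
\]
The word $z_1\cdots z_{d-1}3^j$ is token-free, because $r\ge d$. The right side of every chain rule is at least as long as that of a sum rule with $j=0$.

Let $\Lambda$ be the largest length of the right side of a chain rule, and let $p=1/(4\Lambda)$. A symbol $a$ mutates as follows.
\begin{itemize}
\item With probability $1-p$, apply a sum rule with $j=0$.
\item With probability $p$, pick a chain rule uniformly. If its left side is $a$, apply it. Otherwise apply a sum rule of the same length.
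\end{itemize}
In a sum rule, $z_1,\dots,z_{d-1}$ are always uniform subject to their sum.

This law is length-oblivious. In the first case, each single symbol of $\vt(a)$ has a distribution that does not depend on $a$. Hence $\|v\bM_\omega\|_1\le p\Lambda\|v\|_1$ for $v\in V$, and $\rho\le1/4$.

\subsection{Instances without a solution}

Assume that the instance has no solution. In a derivation, we call a token \textbf{intact} if it was written by a rule and none of its symbols has been replaced since. Tokens consist of the symbols $2$ and $3$, so only sum rules can act inside them.

\begin{claim}\label{cl:intact}
In a word derived from a token-free word, every occurrence of a token is an intact token.
\end{claim}

\begin{IEEEproof}
We use induction on the number of steps. The word written in the last step begins and ends with a token, and the stretches between its tokens are token-free. An occurrence that meets this word therefore meets one of its tokens, and so coincides with it. Any other occurrence was present before the step and was not affected by it.
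\end{IEEEproof}

\begin{claim}\label{cl:chain}
If token-free words $x$ and $y$ derive the same word $w$ by chain rules alone, then $x=y$.
\end{claim}

\begin{IEEEproof}
All tokens written in the two derivations are intact, and by Claim~\ref{cl:intact} they are exactly the token occurrences in $w$. A symbol $c$ of the starting word is either left unchanged or becomes a factor
\[
u^c_{i_1}\cdots u^c_{i_s}\;*\;\mathsf{t}_{i_s}\cdots\mathsf{t}_{i_1},\qquad s\ge1,\quad *\in\{c,\#\}.
\]
These factors are determined by $w$. Each consists of a maximal sequence of letter tokens, one symbol or $\#$, and a maximal sequence of index tokens. If $*=c$, the factor shows $c$. If $*=\#$, the index tokens determine $i_1,\dots,i_s$. Only one value of $c$ can then match the letter tokens, since the instance has no solution. So $w$ determines the starting word.
\end{IEEEproof}

\begin{lemma}\label{lem:unique}
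If token-free words $x$ and $y$ derive the same word $w$, then $x=y$.
\end{lemma}

\begin{IEEEproof}
We use induction on the number of sum rules in the derivation from $x$. The brackets written by the last sum rule of a derivation are intact. If the derivation from $x$ has no sum rule, then $w$ has no bracket by Claim~\ref{cl:intact}. The derivation from $y$ then has no sum rule either, and Claim~\ref{cl:chain} applies.

Otherwise, consider the last sum rule in the derivation from $x$. Its descendants form a factor $F=\langle F'\rangle$ of $w$, where $F'$ is derived from $z_1\cdots z_{d-1}3^j$ by chain rules. By Claim~\ref{cl:intact}, $F'$ contains no bracket.

Now consider the derivation from $y$. By Claim~\ref{cl:intact}, the first and last tokens of $F$ are intact in it. Let $s$ and $s'$ be the applications of sum rules that wrote them, respectively. The \emph{span} of an application is the interval of $w$ descended from the symbol that it replaced.

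If a token is not intact, its descendants contain an intact $\langle$ and an intact $\rangle$, written by the last sum rule applied among them. So the descendants of the closing bracket of $s$ always contain an intact $\rangle$. This bracket lies to the right of the first token of $F$ and does not lie in $F'$. Hence the span of $s$ contains $F$. By symmetry, so does the span of $s'$.

If $s\ne s'$, then one of them was applied to a symbol written by the other, or to a descendant of such a symbol. Its span then cannot contain an intact bracket of the other, which is a contradiction. Hence $s=s'$, and its span is exactly $F$.

Let $\langle z'_1\cdots z'_{d-1}3^{j'}\rangle$ be the word written by $s$. Its inner part derives $F'$, and it does so by chain rules alone, because $F'$ has no bracket. Claim~\ref{cl:chain} gives $z'_i=z_i$ for all $i$. So in both derivations, $F$ descends from the same symbol $a=\sum_iz_i$. Delete from both derivations all the steps that turn this symbol into $F$. Both then derive the word $w$ with $F$ replaced by $a$, and the induction hypothesis applies.
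\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:undec}, part 1]
Let $\cC$ consist of the words of length $m$ in which no position divisible by $r$ holds the symbol $2$. These words do not contain $2^r$, so they are token-free. There are at least $d^{(1-1/r)m}$ of them. Now apply Lemma~\ref{lem:unique}.
\end{IEEEproof}

\subsection{Instances with a solution}

\begin{IEEEproof}[Proof of Theorem~\ref{th:undec}, part 2]
Let $K_{t,a}$ be the joint distribution of the word and the step counter at time $t$, starting from the symbol $a$. Put
\[
\eta(t)=1-\sum_{(w,j)}\min_{a\in\cA}K_{t,a}(w,j).
\]
Thus $K_{t,a}$ can be sampled as follows. With probability $1-\eta(t)$, independently of $a$, the symbol is \emph{erased}, and the outcome is drawn from a distribution that does not depend on $a$. Otherwise the outcome is drawn from a distribution that may depend on $a$. By the Markov property, $\eta$ is non-increasing.

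Let $i_1,\dots,i_s$ be a solution. Then $0$ and $1$ both derive
\[
w=u^0_{i_1}\cdots u^0_{i_s}\,\#\,\mathsf{t}_{i_s}\cdots\mathsf{t}_{i_1}
\]
in $s$ steps. Every $a\in\cA$ is a sum of $d-1$ elements of $\{0,1\}$. So every $a$ derives $\langle w^{d-1}\rangle$ in $1+(d-1)s$ steps. It follows that $\eta(t)<1$ for $t>0$.

Condition on the time $u\le t$ of the first mutation, and on which of the two cases in the definition of the law occurs. Each offspring is erased independently, with probability $1-\eta(t-u)$.

In the case of probability $1-p$, suppose that at least one of $z_1,\dots,z_{d-1}$ is erased. The others are independent and uniform, whatever $a$ is, and the brackets do not depend on $a$. So the outcome does not depend on $a$. In the case of probability $p$, the number of offspring is at most $\Lambda$, and its distribution does not depend on $a$. If all of them are erased, the outcome again does not depend on $a$. Since $d-1\ge2$, we obtain
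\[
\eta(t)\le e^{-t}+\int_0^te^{-u}\Big((1-p)\,\eta(t-u)^2+p\min\{1,\Lambda\eta(t-u)\}\Big)du .
\]

Let $\eta_\infty<1$ be the limit of $\eta(t)$. By dominated convergence,
\[
\eta_\infty\le(1-p)\eta_\infty^2+\min\{p,\eta_\infty/4\}.
\]
If $0<\eta_\infty\le1/2$, the right side is at most $3\eta_\infty/4$. If $1/2<\eta_\infty<1$, it is at most $\eta_\infty^2+p(1-\eta_\infty^2)$. This is less than $\eta_\infty$, because $p(1+\eta_\infty)<1/2$. Hence $\eta_\infty=0$.

For $x,y\in\cA^m$, we can now couple the two processes so that, with probability at least $1-m\eta(t)$, their words and counters agree from time $t$ on. Therefore
\[
d_{TV}(S_x(n),S_y(n))\le m\eta(t)+\Pr(\text{more than $n$ steps occur by time }t).
\]
Let $n\to\infty$ and then $t\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:undec}]
Both capacities are at least $1-1/r$ if the instance has no solution, and both are zero if it has one. For large $r$, an approximation within a fixed error smaller than $1/2$ would therefore decide PCP.

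If there is no solution, Lemma~\ref{lem:unique} gives $d_{TV}(S_0(n),S_1(n))=1$ for all $n$. If there is a solution, this distance tends to zero. It is computable for each $n$, so a computable bound on the first $n$ in question would also decide PCP.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For growing length-oblivious laws, we determined when data can be stored forever and read through strong symmetric noise, apart from the critical case. For $g=1$, the threshold is the one that governs the Gaussian fluctuations of the $k$-tuple counts. With exact reads, over alphabets of at least four symbols, the same question is undecidable, even far below that threshold.

Several problems remain. Our converse uses length-obliviousness to couple the lengths of descendant words, and it does not cover all the average $\tau$-mutation laws of \cite{KE}, or deletions. We have not determined the best exponent $c$ in \eqref{eq:KL}, or the behavior at $\rho=(\tau+1)/2$. For noisy tandem duplication, we do not know whether $\delta=1/4$ is also the threshold for exact reads. Finally, our undecidable laws contain no point substitutions, and it would be interesting to know whether undecidability persists when every substitution has positive probability.

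\appendix[Proof of Lemma~\ref{lem:spec}]

Let $[w]_k$ be the prefix of $w$ of length $k$. The $k$-substitution matrix of \cite{Eli,KE} acts on functions $f:\cA^k\to\mathbb{C}$ by
\[
(f\bM^{(k)})(v)=\sum_{j=2}^k\E f\big([v_1\cdots v_{j-1}\vt(v_j)v_{j+1}\cdots v_k]_k\big)+\E\sum_{w}f\big([w\,v_2\cdots v_k]_k\big),
\]
where $w$ ranges over the nonempty suffixes of $\vt(v_1)$. Its leading eigenvalue is $\tau+k-1$. The spectrum of $\bM^{(1)}$ consists of $\tau$ and the spectrum of $\bM_1$ on $V$.

Put $\mathbf{L}_k=\bM^{(k)}-k\mathbf{I}$. For $k\ge2$, let $\mathcal{F}$ be the space of functions that depend only on the first $k-1$ symbols. For $f\in\mathcal{F}$, the term $j=k$ equals $f(v)$. Hence $\mathbf{L}_k$ preserves $\mathcal{F}$ and acts on it as $\mathbf{L}_{k-1}$.

For general $f$, the terms in which $v_k$ is pushed out of the window belong to $\mathcal{F}$. The remaining terms are the term $j=k$, the terms with $2\le j<k$ and $|\vt(v_j)|=1$, and the suffix of length one. They define a nonnegative matrix of total weight at most $k$ at each $v$. So every eigenvalue of $\mathbf{L}_k$ on the quotient by $\mathcal{F}$ has real part at most zero.

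By induction, the spectrum of $\mathbf{L}_k$, with multiplicities, consists of the spectrum of $\mathbf{L}_1$ and of numbers with real part at most zero. Since $\tau>1$, all non-leading eigenvalues of $\mathbf{L}_k$ have real part less than $(\tau-1)/2$ if and only if $\rho_1-1<(\tau-1)/2$. This proves the lemma.

\end{document}
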